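\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,parskip,geometry,times,hyperref}
\newcommand{\xhdr}[1]{\paragraph*{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Inherent Trade-Offs in the Definition of Fairness for Risk Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several familiar definitions of fairness are known to conflict with the calibration of risk scores. We ask whether a better definition could avoid the conflict. We allow a definition to require parity between groups in any statistic of scores and outcomes, and we impose four consistency axioms on its verdicts. We prove that every such definition either follows from calibration, or rejects every calibrated score when base rates differ and no outcome can be ruled out. The conflict persists, with linear dependence on the error, when the conditions hold only approximately. For binary outcomes we list all consistent definitions that ignore the numerical scale of the score. Four non-vacuous ones accept a perfect predictor: sufficiency, equal false positive rates, equal false negative rates, and equalized odds. A second set of axioms singles out independence, separation, and sufficiency, so the standard taxonomy of fairness criteria becomes a theorem.
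\end{abstract}

\section{Introduction}

Courts, lenders, and hospitals use scores to estimate the chance that a person will be rearrested, default, or fall ill. To judge whether a score treats two groups fairly, an auditor tabulates scores against outcomes in each group and compares the two tables. A statistical definition of fairness is a rule for making this comparison.

\xhdr{Conflicts among particular definitions}
Kleinberg, Mullainathan, and Raghavan \cite{kmr} studied three requirements: (A) scores are calibrated within each group; (B) negative instances have the same average score in both groups; and (C) so do positive instances. They proved that the three can hold together only if the groups have equal base rates or prediction is perfect. Chouldechova \cite{chouldechova} found a parallel conflict for binary classifiers, and many more definitions and conflicts have followed.

Each of these results starts from a list of definitions, or from an assumed formula for them. This leaves open the possibility that the fault lies in the list. There might be some other notion of equal treatment that asks for more than calibration and can still be achieved along with it. Kleinberg et al.\ end their paper by asking how their trade-off extends to broader families of conditions.

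\xhdr{The present work: Trade-offs for every consistent definition}
The theory of voting faced a similar question once paradoxes had been found in particular rules. Arrow \cite{arrow} answered it by placing axioms on an arbitrary rule. We take the same approach to definitions of fairness. Our axioms do not mention calibration, error rates, or conditional independence. They ask only that the verdicts on closely related audits agree.

The main result is that under these axioms there is no middle ground: a definition that asks for anything beyond calibration is in conflict with it. We then determine which definitions exist, and find that the familiar ones are nearly the only ones.

\subsection{Formulating the Goal}

\xhdr{Tables}
Each person has one of $m\ge 2$ outcomes. As in \cite{kmr}, a risk assignment places people in bins $1,\dots,n$. Bin $i$ carries a {\em score} $v_i$, which is a probability distribution over outcomes. When the outcomes are $0$ (negative) and $1$ (positive), we identify a score with the probability it gives to $1$.

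The {\em table} of a group is the $n\times m$ matrix $P$ whose entry $P_{iy}$ is the fraction of the group that is in bin $i$ and has outcome $y$. We write $P_i$ for row $i$, and $\|\cdot\|$ for the sum of the absolute values of the entries. The {\em base rate} of the group is $\sum_i P_i$. A table is {\em positive} if all its entries are positive, so that no bin rules out an outcome.

A table is {\em calibrated} if each $P_i$ is a multiple of $v_i$. Two positive tables $P,Q$ satisfy {\em sufficiency} if $P_i$ and $Q_i$ are proportional for each $i$. Equivalently, the bins can be given scores that are calibrated for both groups. The tables satisfy {\em separation} if their corresponding columns are proportional, and {\em independence} if they have the same row sums.

\xhdr{Criteria}
A {\em criterion} specifies, for each $n\ge1$ and each list of scores $v$, an equivalence relation $\sim_v$ on positive tables. We read $P\sim_v Q$ as saying that the assignment is fair between groups with these tables, and we usually omit $v$. Equivalently, a criterion chooses a statistic $\Phi(v,P)$, with values in an arbitrary set, and requires it to be equal across groups. With more than two groups, the criterion is applied to each pair.

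\xhdr{Consistency properties for criteria}
We call a criterion {\em consistent} if it has the following four properties.
\begin{itemize}
\item[(1)] {\em Pooling.} If $P\sim Q$, then $P\sim \lambda P+(1-\lambda)Q$ for all $\lambda\in[0,1]$.
\item[(2)] {\em Continuity.} The distance to fairness,
\[
\Delta_v(P,Q)=\inf\{\|Q-Q'\| : Q'\sim_v P\},
\]
is a continuous function of the scores $v$ and the positive tables $P,Q$.
\item[(3)] {\em Splitting.} A fair pair stays fair if one bin is replaced by two adjacent bins with the same score, receiving fractions $\lambda$ and $1-\lambda$ of its row in both tables, where $0<\lambda<1$.
\item[(4)] {\em Deletion.} A fair pair with at least two bins stays fair if one bin is removed from both tables and the tables are renormalized.
\end{itemize}

\xhdr{Why these properties}
Pooling says that if two groups are treated alike, then their union is treated like each of them. Without it, three groups could be treated alike until the auditor merged two of them, a form of Simpson's paradox. Continuity reflects the fact that tables are estimated from data. Without it, arbitrarily small errors could change the measured unfairness by a fixed amount. Splitting says that a coin flip, which ignores both group and outcome, cannot create unfairness.

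Deletion is the most substantive property. It says that a fair assignment remains fair among the people who are left when one bin is screened out. Thus a disparity in one range of scores cannot be excused by an opposite disparity in another.

Sufficiency, separation (equalized odds), and independence (statistical parity) are all consistent. So are {\em equal opportunity} and {\em predictive equality}, which require the positive class and the negative class, respectively, to be distributed over the bins in the same way in both groups. These last two amount to equal false negative rates and equal false positive rates at every threshold. Conditions (B) and (C) are weakenings of them that average across bins and so fail deletion. We treat such averages separately in Section~\ref{sec:balance}.

\subsection{Determining Which Definitions Exist: Characterization Theorems}

There are two simple ways for a criterion to relate to calibration.
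\begin{itemize}
\item {\em It may be a form of calibration.} By this we mean that $P\sim Q$ holds if and only if, for each $i$, the normalized rows $P_i$ and $Q_i$ are equivalent as one-bin tables with score $v_i$. Such a criterion only compares the outcome distributions of the two groups within each bin. It accepts every pair satisfying sufficiency, and hence every calibrated pair.
\item {\em It may exclude calibration.} By this we mean that positive tables satisfying both the criterion and sufficiency must be identical. In particular, they must have equal base rates.
\end{itemize}
Our first theorem says that nothing lies between these extremes.

\begin{theorem}\label{thm:main}
For any number of outcomes, every consistent criterion either is a form of calibration or excludes calibration.
\end{theorem}

So if a consistent criterion accepts even one calibrated pair of positive tables with unequal base rates, then it accepts all of them. The theorem assumes no symmetry among bins or outcomes, and the criterion may use the numerical scores. The Appendix shows that none of the four properties can be dropped.

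\xhdr{Approximate fairness}
Now let $P$ and $Q$ be arbitrary tables, possibly with zero entries. They {\em $\eps$-satisfy} a criterion if some positive pair $P'\sim Q'$ has $\|P-P'\|+\|Q-Q'\|\le\eps$. Bin $i$ is {\em $\delta$-certain} if some entry of $P_i+Q_i$ is less than $\delta\|P_i+Q_i\|$, so that the bin nearly rules out an outcome.

\begin{theorem}\label{thm:approx}
Fix a consistent criterion that is not a form of calibration, and let $0<\delta<1/m$. There is a constant $C$, independent of the number of bins and their scores, with the following property. If $P,Q$ $\eps$-satisfy the criterion and also $\eps$-satisfy sufficiency, then
\[
\|P-Q\|\le C\eps+4\eta,
\]
where $\eta$ is the mass that $(P+Q)/2$ places in $\delta$-certain bins. The same bound therefore holds for the difference in base rates.
\end{theorem}

The exception for $\delta$-certain bins plays the role of perfect prediction in \cite{kmr}. It has to be wider here, because calibration and equal opportunity can hold together when the groups differ only in how many people lie in a bin of score $0$.

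\xhdr{The complete list for two outcomes}
Call a criterion {\em scale-free} if $\sim_v$ does not depend on $v$. It may still use the order of the bins, and it may treat the two outcomes differently.

To a row $x=(x_0,x_1)$ we associate the polynomial $\hat x(\tau)=(1-\tau)x_0+\tau x_1$. For a positive table $P$ with base rate $p=\sum_i P_i$, define
\[
F_P(\tau)=\bigl(\hat P_1(\tau),\dots,\hat P_n(\tau)\bigr)\big/\,\hat p(\tau).
\]
This is the group's distribution over bins when negative instances are counted with weight $1-\tau$ and positive instances with weight $\tau$. The denominator is nonzero if $\tau\in[0,1]$, and also if $\tau$ is a non-real complex number. We call these numbers {\em weights}.

A {\em weight set} $\Theta$ is a multiset of at most two weights that is closed under complex conjugation. The criterion of {\em $\Theta$-parity} requires $F_P-F_Q$ to vanish on $\Theta$, counting multiplicity. The empty set gives the {\em vacuous} criterion, which accepts everything. The sets $\{0\}$, $\{1\}$, $\{1/2\}$, and $\{0,1\}$ give predictive equality, equal opportunity, statistical parity, and equalized odds. Finally, the {\em identity} criterion accepts only $P=Q$.

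\begin{theorem}\label{thm:binary}
With two outcomes, the consistent scale-free criteria are exactly sufficiency, identity, and $\Theta$-parity for the weight sets $\Theta$.
\end{theorem}

Say that a criterion {\em accepts perfect prediction} if, for some $\alpha\neq\beta$ in $(0,1)$, the two-bin tables $\operatorname{diag}(1-\alpha,\alpha)$ and $\operatorname{diag}(1-\beta,\beta)$ $\eps$-satisfy it for every $\eps>0$.

\begin{corollary}\label{cor:four}
With two outcomes, exactly four non-vacuous, consistent, scale-free criteria accept perfect prediction: sufficiency, predictive equality, equal opportunity, and equalized odds.
\end{corollary}

These are the scale-free forms of (A), of (B), of (C), and of (B) and (C) together. In this sense the choice of conditions in \cite{kmr} was forced. The list also settles which criteria can be combined. Call a table {\em informative} if its rows are not all proportional.

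\begin{corollary}\label{cor:combine}
With two outcomes, consider a nonempty collection of non-vacuous, consistent, scale-free criteria. Some pair of informative positive tables with unequal base rates satisfies all of them if and only if the collection is sufficiency alone, or consists of $\Theta$-parities whose sets $\Theta$ all lie in a single weight set.
\end{corollary}

\xhdr{Criteria that apply to every task}
A reader who doubts deletion can reach the same conflict by another route. Suppose that a scale-free criterion is defined for all $n,m\ge1$, and replace (3) and (4) by the following.
\begin{itemize}
\item[(3$'$)] {\em Neutrality.} A fair pair stays fair if, in both tables, the bins are permuted, the outcomes are permuted, or a bin or an outcome is split by a coin flip.
\item[(4$'$)] {\em Irrelevance of other tasks.} For every positive table $R$, we have $P\sim Q$ if and only if $P\otimes R\sim Q\otimes R$.
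\end{itemize}
The Kronecker product $P\otimes R$ is the table for two independent prediction tasks audited together. So (4$'$) says that the verdict is unaffected by an unrelated task on which the groups are identical.

\begin{theorem}\label{thm:three}
Exactly seven criteria satisfy (1), (2), (3$'$), and (4$'$). One is vacuous. Three demand equal base rates: identity, equality of base rates, and equality of base rates together with independence. The remaining three are independence, separation, and sufficiency.
\end{theorem}

\xhdr{Criteria that average across bins}
Finally, we determine which families of average-score conditions like (B) and (C) conflict with calibration (Theorem~\ref{thm:balance}). Here the answer depends on the units. The conflict holds when scores are averaged as probabilities or as odds, but it fails when they are averaged as log-odds.

\subsection{Further Related Work}

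Equalized odds and equal opportunity are due to Hardt, Price, and Srebro \cite{hps}. Barocas, Hardt, and Narayanan \cite{bhn} observe that most proposed criteria are variants of independence, separation, or sufficiency, and they present the pairwise conflicts among these three. Those conflicts are therefore known. Our contribution is to derive the criteria from axioms and to show that the axioms allow no escape from the conflict.

Several papers treat families of criteria. Pleiss et al.\ \cite{pleiss} study calibration together with parity of linear combinations of the quantities in (B) and (C). Kim, Chen, and Talwalkar \cite{fact} and Defrance and De Bie \cite{maximal} determine which combinations of standard confusion-matrix criteria are feasible. Elzayn and Goldin \cite{elzayn} give an exact identity linking miscalibration, imbalance, and accuracy. Matsui Smola and Smola \cite{smola} show that a finite checklist of linear tests cannot detect every difference between groups, and they recover the classical conflicts from dense checklists. All of these works take the form of the criteria as given. Reich and Vijaykumar \cite{reich} reconcile calibration with equal error rates by imposing the first on a score and the second on a decision derived from it; we impose both on the same bins. Hedden \cite{hedden} argues on philosophical grounds that, among the standard criteria, only calibration could be necessary for fairness.

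Our methods have precedents elsewhere. Invariance under splitting is central to Chentsov's characterization of the Fisher metric \cite{chentsov}, and related axioms characterize indices of segregation \cite{frankel}. Pooling is the condition of convex level sets from property elicitation \cite{lps,steinwart,frongillo}, which Noarov and Roth \cite{noarov} connected to multicalibration. For continuous real-valued statistics that are nowhere locally constant, convex level sets are known to be hyperplane sections \cite{lps,steinwart}. Lemma~\ref{lem:linear} is an analogue in arbitrary codimension, under our continuity axiom.

\section{The Characterization Theorem}

In this section we prove Theorem~\ref{thm:main}.

\xhdr{Informal overview}
A fixed-point argument shows that the tables equivalent to a given table form a linear space. By continuity, its dimension depends only on the number of bins $n$. We can therefore compute the dimension at a table whose bins are all alike, and it turns out to be $w+(n-1)d$ for two integers $d\le w$. Informally, the first bin has $w$ degrees of freedom and each further bin has $d$.

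If $d=w$, the bins do not constrain each other, and the criterion is a form of calibration. If $d<w$, we show that {\em every} two bins constrain each other, however different they are, and that the constraint prevents any change in their relative sizes alone. But relative sizes of bins are the only thing in which two calibrated tables can differ.

\xhdr{Equivalence classes are linear}
We extend $\sim$ to all matrices with positive entries by normalizing them. Let $W_P$ be the linear span of the class of $P$. It may also depend on $v$.

\begin{lemma}\label{lem:linear}
Under pooling and continuity, the class of $P$ consists of all positive matrices in $W_P$. For tables of a given size, $W_P$ has constant dimension and varies continuously with $(v,P)$. Conversely, a criterion whose classes have this form satisfies pooling and continuity.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of tables of the given size, and $\Omega$ the set of positive ones. Let $K(v,P)\subseteq\Sigma$ be the closure of the set of tables equivalent to $P$. It is convex by pooling. The distance functions of these sets are $1$-Lipschitz, so their pointwise convergence on $\Omega$ implies uniform convergence on $\Sigma$. Hence the continuity axiom says exactly that $K(v,P)$ is continuous in the Hausdorff metric.

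If $Q\in K(v,P)\cap\Omega$, then $Q$ is a limit of tables equivalent to $P$, and so $K(v,Q)=K(v,P)$. Convex sets with the same closure have the same relative interior, so the two classes meet, and $Q\sim P$. Thus each class is closed in $\Omega$.

Next we show that a segment within a class can always be extended. Fix $v$, and let $A\sim B$ be distinct tables. For $X\in\Omega$, let $a(X)$ be the point of $K(v,X)$ nearest to $A$ in Euclidean distance. This is a continuous function of $X$. Take a closed ball $N\subset\Omega$ around $B$. For small $t\in(0,1)$, the map
\[
X\mapsto B+t\,(X-a(X))
\]
sends $N$ into itself, so by Brouwer's theorem it has a fixed point $X$. Then $B=(1-t)X+t\,a(X)$ lies in $K(v,X)$, so $X\sim B\sim A$. It follows that $a(X)=A$. Thus $B$ lies strictly between $A$ and the equivalent table $X$.

On a line through two of its points, a class is therefore an interval that is closed in $\Omega$ and has no endpoint in $\Omega$. So it contains the whole intersection of the line with $\Omega$. Applying this to lines through a relative interior point shows that the class is the intersection of its affine hull with $\Omega$. This proves the first claim.

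For the rest we use the following observation: if subspaces $W_k$ converge to a subspace $W$ containing a positive table, then $W_k\cap\Sigma\to W\cap\Sigma$. Indeed, all limit points lie in $W\cap\Sigma$. Each positive table in $W$ is the limit of its normalized projections to the $W_k$, and such tables are dense in $W\cap\Sigma$. The observation immediately gives the converse statement.

Finally, let $(v_k,P_k)\to(v,P)$. Every subsequence of the spaces $W_{P_k}$ has a further subsequence of constant dimension that converges to some $W'\ni P$. By the observation, $W'\cap\Sigma=K(v,P)=W_P\cap\Sigma$. A subspace containing a positive table is spanned by its tables, so $W'=W_P$. Hence $W_P$ is continuous and its dimension is locally constant. The set of pairs $(v,P)$ is connected, so the dimension is constant.
\end{proof}

\xhdr{Operations on rows}
From now on the criterion is consistent. A {\em scored row} is a pair $b=(v,x)$ consisting of a single score and a positive vector $x\in\R^m$. Scored rows form a convex set. We write $W(b_1,\dots,b_n)\subseteq(\R^m)^n$ for the space $W_P$ of the matrix with these scored rows.

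Splitting and deletion are linear maps $T$ that carry the class of $P$ into the class of $TP$, so $TW_P\subseteq W_{TP}$. Splitting a row and deleting one part multiplies that row by a constant in $(0,1)$. Since overall scale is irrelevant, we may thus {\em rescale} the rows by any positive constants. Rescaling is invertible, so in this case $TW_P=W_{TP}$. By splitting and rescaling, we may also {\em duplicate} a row.

Define
\[
w=\dim W(b),\qquad D(b)=\{z:(0,z)\in W(b,b)\},\qquad d=\dim D(b).
\]
By duplication and deletion, $W(b,b)$ projects onto $W(b)$, so $\dim W(b,b)=w+d$. By Lemma~\ref{lem:linear}, neither $w$ nor $d$ depends on $b$. Deletion gives $D(b)\subseteq W(b)$, so $d\le w$.

\begin{lemma}\label{lem:dim}
For $n$ copies of a scored row $b$,
\[
W(b,\dots,b)=\{(z_1,\dots,z_n): z_1\in W(b),\ z_{i+1}-z_i\in D(b)\text{ for all } i<n\}.
\]
Consequently $\dim W_P=w+(n-1)d$ for every positive table $P$ with $n$ bins.
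\end{lemma}

\begin{proof}
By duplication, the left side contains $(z,\dots,z)$ for $z\in W(b)$, and $(0,\dots,0,z,\dots,z)$ for $z\in D(b)$. These vectors span the right side. Conversely, if $(z_1,\dots,z_n)$ is in the left side, deletion gives $z_i\in W(b)$ and $(z_i,z_{i+1})\in W(b,b)$. Subtracting $(z_i,z_i)$ gives $z_{i+1}-z_i\in D(b)$. The last claim follows from Lemma~\ref{lem:linear}.
\end{proof}

\xhdr{How two different bins constrain each other}
The next lemma is the central step. It carries this structure over from identical bins to arbitrary ones.

\begin{lemma}\label{lem:pair}
For all scored rows $a$ and $b$, the projections of $W(a,b)$ to $W(a)$ and to $W(b)$ are onto. Their kernels are $\{0\}\times D(b)$ and $D(a)\times\{0\}$, respectively.
\end{lemma}

\begin{proof}
Let $L=\{z:(0,z)\in W(a,b)\}$. We first show that $D(b)\subseteq L$. Consider $a$ followed by $n$ copies of $b$. The space $W(a,b,\dots,b)$ has dimension $w+nd$, so its elements of the form $(0,z_1,\dots,z_n)$ make up a space of dimension at least $nd$. For each such element, deletion and Lemma~\ref{lem:dim} give $z_i\in L$ and $z_{i+1}-z_i\in L\cap D(b)$. Hence
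\[
nd\le m+(n-1)\dim(L\cap D(b)).
\]
Letting $n\to\infty$ gives $D(b)\subseteq L$. The same argument with $n$ copies of $a$ followed by $b$ gives the other half of
\begin{equation}\label{eq:contain}
D(a)\times D(b)\subseteq W(a,b).
\end{equation}

Call $(a,b)$ {\em good} if the projection of $W(a,b)$ to its first coordinate has rank $w$. Since $\dim W(a,b)=w+d$, this is equivalent to $L=D(b)$. Every pair $(b,b)$ is good. The good pairs form an open set, because $W(a,b)$ is continuous and $w$ is the largest possible rank.

Goodness is also transitive. Suppose $(a,b)$ and $(b,c)$ are good, and let $(0,z,z')\in W(a,b,c)$. Deleting $c$ gives $z\in D(b)$, so $(z,0)\in W(b,c)$ by \eqref{eq:contain}. Deleting $a$ gives $(z,z')\in W(b,c)$. Subtracting, we get $(0,z')\in W(b,c)$, and so $z'\in D(c)$. Thus the projection of $W(a,b,c)$ to its first coordinate has a kernel of dimension at most $2d$, and hence has rank $w$. It factors through $W(a,c)$, so $(a,c)$ is good.

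By openness and compactness, the segment from any $a$ to any $b$ can be divided into finitely many steps, each of which is a good pair. So every pair is good. The second projection is handled symmetrically.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose $d<w$. Then $(0,x)\notin W(a,b)$ for all scored rows $a$ and $b=(v,x)$.
\end{lemma}

\begin{proof}
Write $a=(v',x')$, and suppose $(0,x)\in W(a,b)$. Then the positive matrix $(x',2x)$ lies in $W(a,b)$, so it has the same class as $(x',x)$. By rescaling, $W(a,b)$ is therefore invariant under $(z',z)\mapsto(z',2z)$. So whenever it contains $(z',z)$, it contains $(0,z)$. Lemma~\ref{lem:pair} now gives $W(b)\subseteq D(b)$, contradicting $d<w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By deletion, $W(b_1,\dots,b_n)\subseteq W(b_1)\times\dots\times W(b_n)$. If $d=w$, both sides have dimension $nw$, so they are equal. The criterion is then a form of calibration.

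Suppose instead that $d<w$, and let $P\sim Q$ with $Q_i=c_iP_i$. For $i<j$, delete all other bins. The resulting space contains $(P_i,P_j)$ and $(c_iP_i,c_jP_j)$, and hence $(0,(c_j-c_i)P_j)$. By Lemma~\ref{lem:rigid}, $c_i=c_j$. Both tables sum to $1$, so $P=Q$.
\end{proof}

\section{The Approximate Theorem}

We now prove Theorem~\ref{thm:approx}. The constant will not depend on the number of bins because the obstruction in Lemma~\ref{lem:rigid} involves only two bins at a time.

Since the criterion is not a form of calibration, $d<w$. Consider the scored rows whose vectors sum to $1$ and have all entries at least $\delta/2$. They form a compact set. By Lemmas~\ref{lem:linear} and~\ref{lem:rigid}, there is a $\kappa>0$ such that for any two of them, $a$ and $b=(v,x)$, the distance from $(0,x)$ to $W(a,b)$ is at least $\kappa$.

\xhdr{Combining the two approximations}
Let $(P',Q')$ and $(P'',Q'')$ be positive pairs within $\eps$ of $(P,Q)$ that satisfy the criterion and sufficiency, respectively. Put $R=P'+Q'$ and $Z=P'-Q'$. By pooling, $Z\in W_R$. By sufficiency there are $c_i\in[-1,1]$ with $(1-c_i)P_i''=(1+c_i)Q_i''$, and so
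\[
Z_i-c_iR_i=(1-c_i)(P_i'-P_i'')-(1+c_i)(Q_i'-Q_i'').
\]
Write $\mu_i=\|R_i\|$, $r_i=R_i/\mu_i$, and $e_i=\|Z_i/\mu_i-c_ir_i\|$. The last identity gives $\sum_i\mu_ie_i\le4\eps$.

\xhdr{The uncertain bins}
Let $I$ be the set of bins for which every entry of $r_i$ is at least $\delta/2$. Put $M=\sum_{i\in I}\mu_i$, $M'=\sum_{i\notin I}\mu_i$, and $\eps'=(4+8/\kappa)\eps$. We claim that
\begin{equation}\label{eq:Z}
\|Z\|\le2\eps'+2M'.
\end{equation}
Since $\|Z_i\|\le\mu_i$, this is clear if $I$ is empty. Otherwise, for $i<j$ in $I$, deletion and rescaling show that
\[
(Z_i/\mu_i,\ Z_j/\mu_j)-c_i(r_i,r_j)\in W\bigl((v_i,r_i),(v_j,r_j)\bigr).
\]
This vector is within $e_i+e_j$ of $(c_j-c_i)(0,r_j)$. Hence $\kappa|c_i-c_j|\le e_i+e_j$. With $\bar c=\sum_{i\in I}\mu_ic_i/M$, we obtain
\[
\sum_{i\in I}\mu_i|c_i-\bar c|\le\frac1M\sum_{i,j\in I}\mu_i\mu_j\,\frac{e_i+e_j}{\kappa}\le\frac{8\eps}{\kappa},
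\]
and therefore $\sum_{i\in I}\|Z_i-\bar cR_i\|\le\eps'$. The entries of $Z$ sum to zero, so $|\bar c|M\le\eps'+M'$. Now $\|Z\|\le\eps'+|\bar c|M+M'$ gives \eqref{eq:Z}.

\xhdr{The remaining bins}
Let $t_i=\|R_i-(P_i+Q_i)\|$, so that $\sum_it_i\le\eps$. If bin $i$ is $\delta$-certain, we use the bound $\mu_i\le\|P_i+Q_i\|+t_i$. If $i\notin I$ is not $\delta$-certain, then for some outcome $y$,
\[
\delta(\mu_i-t_i)\le P_{iy}+Q_{iy}\le\delta\mu_i/2+t_i,
\]
which gives $\mu_i\le4t_i/\delta$. Hence $M'\le2\eta+4\eps/\delta$. By \eqref{eq:Z},
\[
\|P-Q\|\le\eps+\|Z\|\le\Bigl(9+\frac{16}{\kappa}+\frac8\delta\Bigr)\eps+4\eta .
\]
This proves Theorem~\ref{thm:approx}.

\section{Listing the Criteria}

\subsection{Characterization of Criteria for Two Outcomes}

We begin with Theorem~\ref{thm:binary}. Since the criteria are scale-free, we drop scores from the notation.

\xhdr{The listed criteria are consistent}
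For a weight set $\Theta$, let $h(\tau)=\prod_{\theta\in\Theta}(\tau-\theta)$, a real polynomial of degree at most $2$. The map $x\mapsto\hat x$ is linear from $\R^2$ onto the ring $\R[\tau]/(h)$, and it sends positive vectors to invertible elements. The tables $P,Q$ satisfy $\Theta$-parity if and only if
\begin{equation}\label{eq:ring}
\text{there is a real polynomial $c$ with }\ \hat Q_i\equiv c\,\hat P_i\pmod h\ \text{ for all } i.
\end{equation}
Indeed, summing over $i$ shows that $c$ must be $\hat q/\hat p$ modulo $h$, where $p,q$ are the base rates. For fixed $P$, the matrices $Q$ satisfying \eqref{eq:ring} form a linear space of constant dimension that varies continuously with $P$. So Lemma~\ref{lem:linear} gives pooling and continuity. Splitting and deletion visibly preserve \eqref{eq:ring}. The same reasoning applies to sufficiency and identity.

For the converse, we go through the possible values of $w\in\{1,2\}$ and $d\le w$.

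\xhdr{Three immediate cases}
If $w=1$ and $d=0$, then $\dim W_P=1$, and we have identity. If $w=d=1$, the criterion is a form of calibration with $W(x)=\R x$, which is sufficiency. If $w=d=2$, then $\dim W_P=2n$, and the criterion is vacuous.

\xhdr{The case $w=2$, $d=1$}
Here $W(x,x)$ contains $(z,z)$ for every $z$. So all positive matrices $(x,x)$ lie in one class, and $D(x)$ is a line $D$ that does not depend on $x$. By Lemma~\ref{lem:rigid}, $D$ contains no positive vector. Hence $D=\{z:\hat z(\theta)=0\}$ for some $\theta\in[0,1]$. By Lemma~\ref{lem:dim}, the positive matrices $Z$ with $\hat Z_1(\theta)=\dots=\hat Z_n(\theta)$ form a single class.

Any positive table $P$ enters this class when each row $i$ is divided by $\hat P_i(\theta)$. Undoing the rescaling, we find that $Q\sim P$ if and only if $\hat Q_i(\theta)/\hat P_i(\theta)$ does not depend on $i$. This is $\{\theta\}$-parity.

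\xhdr{The case $w=2$, $d=0$}
Here we treat rows as column vectors. By Lemma~\ref{lem:pair}, $W(x,y)$ is the graph of an invertible $2\times2$ matrix $M_{xy}$. This matrix is continuous in $(x,y)$ and satisfies $M_{xy}x=y$. For positive $x,y,z$ it has three further properties.
\begin{itemize}
\item[(a)] $M_{x,\lambda x}=\lambda I$ for $\lambda>0$, by duplication and rescaling.
\item[(b)] $M_{yz}M_{xy}=M_{xz}$. Indeed, $W(x,y,z)$ has dimension $2$, so by deletion it consists of all triples $(u,M_{xy}u,M_{yz}M_{xy}u)$. Now delete the middle row.
\item[(c)] If $M=M_{xy}$ and $Mz$ is positive, then $M_{z,Mz}=M$. This holds because $(z,Mz)\sim(x,y)$.
\end{itemize}

We extract a one-parameter group from these matrices, using von Neumann's argument for closed matrix groups. Choose $y_k\to x$ with $y_k$ not proportional to $x$, and put $M_k=M_{xy_k}$. Then $M_k\to I$, and $M_k$ is not scalar. After rescaling $y_k$ we may assume $\det M_k=1$. For large $k$, write $M_k=\exp(t_kA_k)$, where $A_k$ has trace $0$ and norm $1$, and $0<t_k\to0$. Passing to a subsequence, we have $A_k\to A$.

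Let $u$ be any positive vector. There is an $s>0$ such that $\exp(tB)u$ is positive whenever $|t|\le s$ and $\|B\|=1$. By (a)--(c), $M_{u,M_k^ju}=M_k^j$ for all integers $j$ with $|jt_k|\le s$. Taking limits,
\[
M_{u,\exp(tA)u}=\exp(tA)\qquad\text{for }|t|\le s.
\]
If $u$ were an eigenvector of $A$, then (a) would force $A$ to be scalar, which is impossible for a matrix of trace $0$ and norm $1$. So $u$ and $Au$ are linearly independent, and the vectors $\lambda\exp(tA)u$ with $\lambda>0$ and $|t|\le s$ cover a neighborhood of $u$.

Let $\A$ be the span of $I$ and $A$. It is a commutative algebra that contains the inverses of its invertible elements. We have shown that $M_{uy}\in\A$ for all $y$ near $u$. By (a) and (b), the condition $M_{xy}\in\A$ is then an equivalence relation with open classes. The positive quadrant is connected, so the condition holds for all $x,y$.

By deletion and a dimension count, $W(x_1,\dots,x_n)$ consists of all tuples $(z,M_{x_1x_2}z,\dots,M_{x_1x_n}z)$. Each $z$ equals $Bx_1$ for some $B\in\A$, so commutativity gives
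\begin{equation}\label{eq:algebra}
W(x_1,\dots,x_n)=\{(Bx_1,\dots,Bx_n):B\in\A\}.
\end{equation}

It remains to find the weights. Let $e=(1,1)$, and choose $T\in\A$ with $Te=(0,1)$. Then $T$ is not scalar, so $\A=\R[T]\cong\R[\tau]/(h)$, where $h$ is the characteristic polynomial of $T$. Every vector satisfies $x=\hat x(T)e$. Hence $B=c(T)$ acts on $\hat x$ as multiplication by $c$ modulo $h$, and \eqref{eq:algebra} becomes \eqref{eq:ring}.

If $h$ had a real root $\theta\notin[0,1]$, some positive $x$ would have $\hat x(\theta)=0$. Then $\hat x(T)$ would be singular, and its image would be an $A$-invariant line containing $x$. We have ruled this out. So the roots of $h$ form a weight set, and Theorem~\ref{thm:binary} is proved.

\xhdr{Consequences}
For both corollaries we use the polynomials $N_i=\hat P_i\hat q-\hat Q_i\hat p$, which have degree at most $2$. A positive pair satisfies $\Theta$-parity exactly when $h$ divides every $N_i$.

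\begin{proof}[Proof of Corollary~\ref{cor:four}]
Divisibility by $h$ is preserved under limits. For the two perfect tables, $N_2=(\alpha-\beta)\tau(1-\tau)$. So $\Theta$-parity can accept perfect prediction only if $\Theta\subseteq\{0,1\}$, without repetition. Identity does not accept it.

Conversely, sending every person to the wrong bin with the same small probability gives a nearby positive pair satisfying equalized odds, and hence both of its parts. Flipping every outcome with the same small probability gives a nearby positive pair satisfying sufficiency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:combine}]
Let $P,Q$ be informative positive tables with $p\ne q$. Identity fails. If $Q_i=c_iP_i$, then parity at any weight would force the $c_i$ to be equal, so sufficiency cannot be combined with anything else.

Suppose all $N_i$ vanish identically. Regard $\hat P_i\hat q=\hat Q_i\hat p$ as an identity between products of linear forms in $(1-\tau,\tau)$. Since $p$ and $q$ are not proportional, unique factorization makes every $P_i$ proportional to $p$, a contradiction. So some $N_i$ is nonzero. The weights that are common roots of the $N_i$, with their common multiplicities, therefore form a weight set. It contains every $\Theta$ for which the pair satisfies $\Theta$-parity.

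Conversely, start from any informative positive $P$. We can change its base rate while preserving sufficiency by reweighting its rows. We can change its base rate while preserving $\Theta$-parity by multiplying each $\hat P_i$ by $1+t\tau$ modulo $h$, for small $t\neq0$, and renormalizing. For this step we first enlarge $\Theta$, if necessary, to have two elements. The new table is still positive and informative.
\end{proof}

\subsection{Characterization of Independence, Separation, and Sufficiency}

We turn to Theorem~\ref{thm:three}. Each of the seven criteria has linear classes of constant dimension that vary continuously, and each satisfies (3$'$) and (4$'$) directly from its definition. For the converse, take any criterion with the four properties. Lemma~\ref{lem:linear} applies to it.

\xhdr{Products}
Applying (4$'$) to $P$ and $P+tZ$ for small $t$ gives
\begin{equation}\label{eq:cancel}
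Z\in W_P\iff Z\otimes R\in W_{P\otimes R}.
\end{equation}
If $P'\sim P$ and $R'\sim R$, then $P\otimes R\sim P'\otimes R\sim P'\otimes R'$, where the second step uses neutrality to exchange the factors. Hence
\begin{equation}\label{eq:tensor}
W_P\otimes W_R\subseteq W_{P\otimes R}.
\end{equation}

\xhdr{The uniform table}
The space of $n\times m$ matrices is the direct sum of the constant matrices and three further components:
\begin{itemize}
\item {\sf Row}, the matrices with sum zero whose entries depend only on the row;
\item {\sf Col}, the matrices with sum zero whose entries depend only on the column;
\item {\sf Int}, the matrices whose row sums and column sums are all zero.
\end{itemize}
Under permutations of rows and columns, the nonzero summands are irreducible and pairwise non-isomorphic. For the uniform table $U$, the space $W_U$ is invariant under these permutations. So it is the sum of the constants and some of the three components.

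Tensoring with a uniform table maps each component injectively into the component of the same name. Any two sizes can be compared through their product, so by \eqref{eq:cancel}, whether a nonzero component lies in $W_U$ does not depend on the size. Moreover, the tensor product of nonzero elements of {\sf Row} and {\sf Col} is a nonzero element of {\sf Int}. By \eqref{eq:tensor}, if the first two components are present then so is the third. This leaves seven possibilities, and we show that each determines the criterion.

\xhdr{If {\sf Int} is present}
The class of $U$ then consists of all positive tables in which certain marginals are uniform: the row sums if {\sf Row} is absent, and the column sums if {\sf Col} is absent. Call these the {\em fixed} marginals.

Let $P$ have rational row and column sums. By splitting bins and outcomes, we can turn $P$ into a table $P^*$ with both marginals uniform, so that $P^*\sim U$. If $Q\sim P$, the same splittings give $Q^*\sim P^*\sim U$. So the fixed marginals of $Q^*$ are uniform, which means that those of $Q$ agree with those of $P$. By Lemma~\ref{lem:linear}, $W_P$ has the same dimension as the space of the uniform table of the same size. Hence the class of $P$ contains {\em all} positive tables with the same fixed marginals. Continuity extends this to every $P$.

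The four choices of fixed marginals give the vacuous criterion, independence, equality of base rates, and the conjunction of the last two.

\xhdr{If {\sf Int} is absent}
If no component is present, then $\dim W_P=1$, and we have identity. Suppose only {\sf Row} is present, so that $\dim W_P=n$ for every table with $n$ bins. Let $E$ be the uniform $2\times1$ table, for which $W_E=\R^2$. By \eqref{eq:tensor} and a dimension count, $W_{P\otimes E}=W_P\otimes\R^2$.

Let $P^{(i)}$ be $P$ with all rows other than $i$ set to zero. Exchanging the two copies of bin $i$ fixes $P\otimes E$, and so preserves $W_P\otimes\R^2$. It sends $P\otimes(1,0)^\top$ to
\[
(P-P^{(i)})\otimes(1,0)^\top+P^{(i)}\otimes(0,1)^\top.
\]
Hence $P^{(i)}\in W_P$. These $n$ matrices span $W_P$, and so the criterion is sufficiency. If only {\sf Col} is present, the transposed argument gives separation. This proves Theorem~\ref{thm:three}.

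\section{Balance on Other Scales}\label{sec:balance}

Conditions (B) and (C) satisfy neither deletion nor neutrality, so our axiomatic results do not contain the theorem of \cite{kmr}. We now determine how far that theorem extends among conditions of its own kind.

There are two outcomes. Fix scores $v_1,\dots,v_n\in(0,1)$ and subspaces $U_0,U_1\subseteq\R^n$ containing the constant vectors. We regard each $u\in\R^n$ as assigning a number to each bin. A pair of tables is {\em balanced} if, for $y=0,1$ and every $u\in U_y$, the average of $u$ over people with outcome $y$ is the same in both groups. Products and quotients of vectors below are taken coordinatewise.

\begin{theorem}\label{thm:balance}
Every calibrated, balanced pair of positive tables has equal base rates if and only if there is a nonzero vector $g\ge0$ with $g/v\in U_1$ and $g/(1-v)\in U_0$.
\end{theorem}

\begin{proof}
Put $H_1=vU_1$ and $H_0=(1-v)U_0$. A calibrated positive pair is given by two positive distributions $\mu,\nu$ over the bins. Its base rates are $\alpha=\langle v,\mu\rangle$ and $\beta=\langle v,\nu\rangle$. Balance says that
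\[
\frac{\langle g,\mu\rangle}{\alpha}=\frac{\langle g,\nu\rangle}{\beta}\quad(g\in H_1),
\qquad
\frac{\langle g,\mu\rangle}{1-\alpha}=\frac{\langle g,\nu\rangle}{1-\beta}\quad(g\in H_0).
\]
If $H_0\cap H_1$ contains a nonzero $g\ge0$, dividing the two equations gives $\alpha=\beta$.

Otherwise we use Stiemke's theorem \cite{stiemke}: a subspace of $\R^n$ with no nonzero nonnegative vector is orthogonal to some strictly positive vector. So we may choose a positive distribution $\mu$ orthogonal to $H_0\cap H_1$. There is then a vector $\zeta$ with
\[
\langle g,\zeta\rangle=\frac{\langle g,\mu\rangle}{\alpha}\quad(g\in H_1),
\qquad
\langle g,\zeta\rangle=-\frac{\langle g,\mu\rangle}{1-\alpha}\quad(g\in H_0),
\]
since both prescriptions vanish on the intersection. In particular $\langle v,\zeta\rangle=1$ and $\langle1-v,\zeta\rangle=-1$. For small $t\ne0$, the vector $\nu=\mu+t\zeta$ is therefore a positive distribution with $\beta=\alpha+t$, and it satisfies the balance equations.
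\end{proof}

\begin{corollary}
Let $\phi:(0,1)\to\R$ be continuous and non-constant, and replace each score $s$ by $\phi(s)$ in conditions (B) and (C). Together with calibration, the new conditions force equal base rates on all positive tables if and only if $\phi$ is a ratio of two affine functions.
\end{corollary}

\begin{proof}
Here $U_0=U_1$ is spanned by $1$ and $\phi(v)$. Suppose $\phi$ is such a ratio. We may take its denominator $\ell$ to be positive on $(0,1)$. The span of $1$ and $\phi$ consists of all affine functions divided by $\ell$, so $g=v(1-v)/\ell(v)$ meets the condition of the theorem.

Otherwise the four functions $s$, $s\phi(s)$, $1-s$, and $(1-s)\phi(s)$ are linearly independent, since a dependence among them would express $\phi$ as such a ratio. They remain independent on some set of four scores, and for those scores $H_0\cap H_1=\{0\}$.
\end{proof}

\section{Conclusion}

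We have shown that the conflict between calibration and other notions of equal treatment cannot be removed by finding a better consistent definition. Any parity criterion that avoids it while still adding something to calibration must give up pooling, continuity, splitting, or deletion. Among scale-free criteria for two outcomes, the axioms and the acceptance of perfect prediction leave only sufficiency and the equality of one or both error rates.

Our results concern criteria that compare finite tables of scores and outcomes. They do not cover individual or causal notions of fairness, which use further information. A natural next step is to classify criteria on tables with a third variable, such as a legitimate covariate or a potential outcome. A second is to ask which numerical {\em measures} of unfairness satisfy quantitative versions of the axioms, since a decision-maker who cannot satisfy every criterion must weigh the violations against each other.

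\section*{Appendix: Necessity of the Four Properties}

Each criterion below is for two outcomes and has three of the four properties. Each accepts some calibrated positive pairs with unequal base rates and rejects others. So Theorem~\ref{thm:main} fails if any one property is dropped.

\xhdr{Without pooling}
Let $P\sim Q$ if $Q_i=c\,2^{k_i}P_i$ for some $c>0$ and integers $k_i$. Splitting and deletion are immediate. For continuity, note that the class of $P'$ is obtained from the class of $P$ by multiplying entrywise by $P'/P$ and renormalizing. When $P'$ is close to $P$, this moves all tables by a uniformly small amount.

\xhdr{Without continuity}
Let $P\sim Q$ if $Q_i=c_iP_i$, where $c_i$ is the same for all bins with score above $1/2$. This condition is preserved by pooling, splitting, and deletion.

\xhdr{Without splitting}
Use the vacuous criterion when $n\le2$, and identity when $n\ge3$. Pooling and continuity hold for each $n$, and deleting a bin from a fair pair leaves a fair pair.

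\xhdr{Without deletion}
Require $\sum_i(1+v_i)P_{i1}$ to be equal across groups. This linear statistic is never constant on the set of tables, so Lemma~\ref{lem:linear} gives pooling and continuity. Splitting leaves it unchanged. On a calibrated table it is the mean of $v+v^2$, while the base rate is the mean of $v$. With three distinct scores, the two means can be varied independently.

\end{document}
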